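\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of Optimal Back-Loading\\ in a Two-Bidder Costly Clock Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every decision to remain in an ascending auction is costly, the seller can choose which of those decisions to reimburse. Nelson, Stanick, Lock, and Marmolejo-Coss\'{\i}o solve this problem for a wallet auction with two bidders, binary signals, and four decision prices. For small costs, and among anonymous schedules evaluated at symmetric equilibria in which the opening round separates the signals, they show that the unique optimum reimburses the last decision in full and nothing else. We give a shorter proof of their full theorem. After the opening, the seller earns the value of the object less the bidders' payoffs and participation costs. Two elementary inequalities bound this loss for all schedules at once, and their equality cases identify the optimal schedule. The optimization needs no derivatives and no division into pure and mixed regimes. The same argument shows that the optimality claim needs only one of the theorem's two upper bounds on the cost.
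\end{abstract}

\medskip\noindent\textbf{Keywords:} clock auctions; participation costs; bidder reimbursement; wallet game; war of attrition.

\section{Introduction}
\label{sec:introduction}

A bidder who must pay to stay in a clock auction may leave before the price reaches her value. The seller can refund some of this cost, but a refund in one round changes behavior in the rounds before it. Nelson, Stanick, Lock, and Marmolejo-Coss\'{\i}o \citep{nelson} work out this interaction in a two-bidder wallet auction. Their main revenue result \citep[Theorem~3]{nelson} says that, for small costs and on a specified branch of symmetric equilibria, the best anonymous schedule is \emph{back-loaded}: it refunds the last decision and no other.

Their proof follows the seller's receipts and payments backward through the auction. It computes the largest revenue compatible with each bidder payoff at the middle price, and then optimizes the preceding round along that frontier. Both stages treat pure and mixed play separately, and together they use five derivative computations. The answer is much simpler than this calculation, which raises a question:

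\begin{quote}
\emph{Can one bound the revenue of every schedule directly, without first expressing revenue as a function of the payments?}
\end{quote}

One can, by counting what the seller does not receive. Once two bidders have revealed high signals, the object has a known value and is sold for certain. Prices and refunds only move this value among the three parties. The seller therefore keeps whatever is neither left to the bidders nor spent on participation, and the refunds drop out of her objective.

\subsection{Our results}

\paragraph{A short proof.}
We reprove the back-loading theorem under its original assumptions (Theorem~\ref{thm:main}). This includes existence of the equilibria, uniqueness of the optimal schedule, and the three exact revenue gaps. Inequalities \eqref{eq:late} and \eqref{eq:early} replace the whole frontier optimization. Two other calculations also disappear. We deter entry by low-signal bidders without computing their continuation payoff, and we obtain the signs of the revenue gaps from uniqueness. The proof uses no outside result.

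\paragraph{A wider range of costs.}
Let $\kappa$ be the cost of a stay relative to the high signal, and let $q$ be the probability of that signal. The original theorem assumes both $\kappa<1/4$ and $\kappa<(1-q)/2$. In the same auction and on the same equilibrium branch, back-loading is the unique optimum whenever $0<\kappa<(1-q)/2$ (Proposition~\ref{prop:higher}).

\subsection{Related work}

The model and Theorem~\ref{thm:main} are due to Nelson et al.\ \citep{nelson}, and theirs is the only earlier proof we know. Our Step~1 repeats their backward induction for the bidders, and we use their off-path beliefs. The setting is a discrete version of Klemperer's wallet game \citep{klemperer}, for which Gon\c{c}alves and Ray study the choice of price levels \citep{goncalves}. Gal, Landsberger, and Nemirovski study partial refunds of the one-time cost of preparing a bid \citep{gal}.

Writing revenue as surplus less bidder payoffs is a standard device, central to Levin and Smith's analysis of costly entry \citep{levin}. Nelson et al.\ themselves use this identity, without refunds, to bound prices on a fine grid \citep[Appendix~B.2]{nelson}, but they do not apply it to the choice of schedule. Comparing two types by letting one imitate the other is also standard \citep{myerson}. Our contribution is to apply these devices to the timing problem and to supply the two inequalities that then solve it.

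\subsection{Organization}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:revenue} states the theorem, proves it, and extends it to higher costs. Section~\ref{sec:conclusion} interprets the proof and notes its limits.

\section{Model}
\label{sec:model}

\subsection{The auction}

Two bidders compete for one object. Fix $a>0$. In round $t=0,1,2,3$ the price is $ta/2$, and the bidders simultaneously stay or exit. A sole stayer buys the object at that price. If both exit, a fair lottery decides which of them buys at that price. If both stay, the clock advances. After two stays in round~$3$, a fair lottery selects a buyer at the cap $2a$. Round~$0$ is the \emph{opening}, and rounds $1,2,3$ are the \emph{war}.

\subsection{Signals, costs, and payments}

Each bidder privately observes an independent signal, equal to $a$ (\emph{high}) with probability $q\in(0,1)$ and to $0$ (\emph{low}) otherwise. The object is worth the sum of the signals to either bidder. Bidders are risk neutral and do not discount.

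Every stay, including one that ends the auction, costs the bidder $c>0$. This cost does not go to the seller. Write $\kappa=c/a$. A \emph{policy} is a vector $\rho=(\rho_0,\rho_1,\rho_2,\rho_3)\in[0,c]^4$, announced in advance, under which the seller pays $\rho_t$ for each stay in round $t$. These are the anonymous price-dependent policies of \citep{nelson}. Net revenue is the sale price less all such payments.

\subsection{Equilibrium and the seller's problem}

A \emph{perfect Bayesian equilibrium} (PBE) consists of strategies and beliefs such that each bidder's continuation is optimal at every decision, and beliefs obey Bayes' rule at decisions reached with positive probability. It is a \emph{symmetric sorting} PBE if low bidders exit at the opening, high bidders stay, and high bidders then follow a symmetric backward-induction solution of the war with known value $2a$. The seller compares the policies that admit such an equilibrium. We write $\Pi(\rho)$ for expected net revenue in it. Step~1 below shows that the war solution is unique, so $\Pi(\rho)$ is well defined.

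\section{Revenue design by surplus accounting}
\label{sec:revenue}

\subsection{The benchmarks}

For $\kappa<(1-q)/2$, the three benchmark policies of \citep{nelson} are
\[
\text{None}=(0,0,0,0),\qquad \text{Preserve}=(0,c,c,c),\qquad \text{Full}=(c,c,c,c).
\]
Their revenues are denoted by $\Pi^{\mathrm{none}}$, $\Pi^{\mathrm{pres}}$, and $\Pi^{\mathrm{full}}$. We will check that each admits a symmetric sorting PBE. Under Preserve and Full, two high bidders continue to the cap. Preserve is the cheapest way to sustain this play: such bidders gain nothing at the cap and can exit for zero, so every war stay must be refunded in full.

\subsection{The back-loading theorem}

\begin{theorem}[Optimal back-loading {\citep[Theorem~3]{nelson}}]
\label{thm:main}
Let $0<\kappa<\min\{1/4,(1-q)/2\}$. Then every policy with $\rho_0=0$ has a symmetric sorting PBE. Over all policies that have such an equilibrium, $\Pi$ is maximized by $\widehat\rho=(0,0,0,c)$ and by no other policy. Under $\widehat\rho$, high bidders stay in the three war rounds with probabilities $(1,1-2\kappa,1)$, and the seller earns
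\[
\widehat\Pi=aq^2\bigl[1+(1-2\kappa)^3\bigr].
\]
The gains over the benchmarks are
\begin{align*}
\widehat\Pi-\Pi^{\mathrm{pres}}&=4aq^2\kappa^2(3-2\kappa)>0,\\
\widehat\Pi-\Pi^{\mathrm{none}}&=\tfrac29aq^2\kappa\,(9-42\kappa+92\kappa^2-64\kappa^3)>0,\\
\widehat\Pi-\Pi^{\mathrm{full}}&=4aq^2\kappa^2(3-2\kappa)+2qc>0.
\end{align*}
\end{theorem}

\subsection{Proof of the theorem}
\label{sec:proof}

The first two steps construct the equilibria. The third rewrites the seller's objective as a loss, the fourth minimizes that loss, and the fifth evaluates the formulas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Measure money in units of $a$, so that $a=1$ and $c=\kappa$. Let $x_t=\kappa-\rho_t\in[0,\kappa]$ be the net cost of a stay in round $t$. For $t=1,2,3$, let $\sigma_t$ be a high bidder's stay probability and $W_t$ her expected payoff from round $t$ onward. At the cap, $W_4=0$.

\paragraph{Step 1: solve the war.}
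Half the surplus at price $t/2$ is $\zeta_t=1-t/4$. Against a rival who stays with probability $\sigma$, exit pays $(1-\sigma)\zeta_t$ and staying pays $2(1-\sigma)\zeta_t+\sigma W_{t+1}-x_t$. The advantage of staying is thus $g_t(\sigma)-x_t$, where
\[
g_t(\sigma)=(1-\sigma)\zeta_t+\sigma W_{t+1}.
\]
Assume inductively that $0\le W_{t+1}\le\kappa$. Then $g_t$ decreases strictly from $\zeta_t>\kappa$ to $W_{t+1}$, so round $t$ has exactly one symmetric equilibrium:
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=4pt]
\item if $x_t\le W_{t+1}$, then $\sigma_t=1$ and $W_t=W_{t+1}-x_t$;
\item if $x_t>W_{t+1}$, then $\sigma_t\in(0,1)$ solves $g_t(\sigma_t)=x_t$, and $W_t=(1-\sigma_t)\zeta_t$.
\end{enumerate}
In either case,
\begin{equation}
0\le(1-\sigma_t)\zeta_t\le W_t\le g_t(\sigma_t)\le\kappa,
\label{eq:bounds}
\end{equation}
which continues the induction.

\paragraph{Step 2: check the opening.}
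In the war, let every bidder believe that her rival is high, and let a low bidder play a backward-induction best response to $(\sigma_1,\sigma_2,\sigma_3)$. These beliefs obey Bayes' rule on the sorting path. A high bidder could copy the low bidder's war plan, with the same payments and a more valuable object, so the low bidder's war payoff is at most $W_1$.

At the opening, a low bidder therefore gets at most $qW_1-x_0$ by staying, and she gets $0$ by exiting. A high bidder gets $(1-q)+qW_1-x_0\ge1-q-\kappa$ by staying, which exceeds her exit payoff $(1-q)/2$. Hence we have a symmetric sorting PBE whenever $x_0\ge qW_1$. This covers every policy with $\rho_0=0$, because $W_1\le\kappa$. It also covers Full, for which (a) gives $W_1=0$.

\paragraph{Step 3: account for the surplus.}
Once round~$2$ is reached, each bidder expects to make
\[
M=\sigma_2+\sigma_2^2\sigma_3
\]
more stays. In the whole war she expects to make $\sigma_1+\sigma_1^2M$. The object is worth $2$ and is always sold, so the seller's net war revenue, the two bidders' payoffs, and the costs of their stays sum to $2$. The war occurs with probability $q^2$, the sale price is zero otherwise, and the expected number of opening stays is $2q$. Thus, in every symmetric sorting PBE,
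\begin{equation}
\Pi(\rho)=2q^2(1-\ell)-2q\rho_0,
\qquad\text{where}\quad
\ell=W_1+\kappa(\sigma_1+\sigma_1^2M).
\label{eq:account}
\end{equation}
The \emph{loss} $\ell$ does not depend on $\rho_0$, and $\rho_0=0$ is always feasible by Step~2. A policy is therefore optimal exactly when $\rho_0=0$ and its war payments minimize $\ell$.

\paragraph{Step 4: minimize the loss.}
Put $\theta=1-2\kappa\in(0,1)$ and $m=\theta(1+\theta)$. Under $\widehat\rho$, Step~1 gives $(\sigma_1,\sigma_2,\sigma_3)=(1,\theta,1)$ and $(W_1,W_2,W_3)=(0,\kappa,0)$, so $M=m$ and $\ell=\kappa(1+m)$.

Now take any policy, and let $d=\sigma_2(1-\sigma_3)/2\in[0,1/2]$. By \eqref{eq:bounds} in rounds $2$ and $3$,
\[
2\kappa\ge2g_2(\sigma_2)=1-\sigma_2+2\sigma_2W_3\ge1-\sigma_2+d.
\]
Hence $\sigma_2\ge\theta+d$ and $\sigma_2\sigma_3=\sigma_2-2d\ge\theta-d$, which give
\begin{equation}
M=\sigma_2(1+\sigma_2\sigma_3)\ge(\theta+d)(1+\theta-d)=m+d(1-d)\ge m.
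\label{eq:late}
\end{equation}
Next, $W_1\ge\frac34(1-\sigma_1)$ by \eqref{eq:bounds}, and $\sigma_1^2\ge1-2(1-\sigma_1)$. Therefore
\begin{equation}
\ell\ge\tfrac34(1-\sigma_1)+\kappa\sigma_1+\kappa m\sigma_1^2
\ge\kappa(1+m)+(1-\sigma_1)\bigl(\tfrac34-\kappa-2\kappa m\bigr).
\label{eq:early}
\end{equation}
The last factor is positive, since $\kappa<1/4$ and $2\kappa m=\theta(1-\theta)(1+\theta)\le\frac14\cdot2$. So $\ell\ge\kappa(1+m)$, and $\widehat\rho$ is optimal.

If $\ell=\kappa(1+m)$, then \eqref{eq:early} forces $\sigma_1=1$, and hence $W_1=0$ and $M=m$. By \eqref{eq:late}, $d=0$ and $\sigma_2=\theta$, so $\sigma_3=1$. Step~1 now determines the net costs. From $\sigma_3=1$ we get $x_3=W_3=0$. From $\sigma_2=\theta<1$ we get $x_2=W_2=\kappa$. From $\sigma_1=1$ we get $x_1=W_2-W_1=\kappa$. Thus $\widehat\rho$ is the only optimal policy.

\paragraph{Step 5: evaluate the policies.}
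Step~1 and the definition of $\ell$ give the following values.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lccl@{}}
\toprule
Policy & $(\sigma_1,\sigma_2,\sigma_3)$ & $(W_1,W_2,W_3)$ & $\ell/\kappa$\\
\midrule
Back-loaded & $(1,\theta,1)$ & $(0,\kappa,0)$ & $1+\theta+\theta^2=3-6\kappa+4\kappa^2$\\
Preserve, Full & $(1,1,1)$ & $(0,0,0)$ & $3$\\
None & $(1-\frac43\kappa,\,1,\,1-4\kappa)$ & $(\kappa,0,\kappa)$ & $4-\frac{32}{3}\kappa+\frac{128}{9}\kappa^2-\frac{64}{9}\kappa^3$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, $2\ell=(1-\theta)(1+\theta+\theta^2)=1-\theta^3$, so $\widehat\Pi=q^2(1+\theta^3)$. By \eqref{eq:account}, each revenue gap is $2q^2\kappa$ times the corresponding difference in the last column, plus $2qc$ in the case of Full. These are the stated formulas. They are strictly positive because each benchmark admits a symmetric sorting PBE and $\widehat\rho$ is the unique optimum.
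\end{proof}

\subsection{Higher participation costs}
\label{sec:higher}

Steps 1--4 use $\kappa<1/4$ only twice, and neither use is essential.

\begin{proposition}[Back-loading without the bound $\kappa<1/4$]
\label{prop:higher}
If $0<\kappa<(1-q)/2$, then every conclusion of Theorem~\ref{thm:main} holds, except possibly the explicit formula for $\widehat\Pi-\Pi^{\mathrm{none}}$. That gap is still strictly positive.
\end{proposition}

\begin{proof}
Since $\kappa<1/2$, we still have $\theta\in(0,1)$ and $\zeta_1,\zeta_2>\kappa$. The only new case in Step~1 is $x_3\ge1/4$. There exit is strictly better against every $\sigma>0$ and weakly better against $\sigma=0$. Thus $\sigma_3=0$ and $W_3=g_3(0)=1/4\le\kappa$, so \eqref{eq:bounds} holds, and $\sigma_3=1$ still requires $x_3=0$. The last factor in \eqref{eq:early} remains positive because
\[
\tfrac34-\kappa-2\kappa m=\tfrac14-\tfrac12\theta+\theta^3=(1+\theta)\bigl(\theta-\tfrac12\bigr)^2+\tfrac14\theta.
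\]
The rest of the proof is unchanged, apart from the row for None in Step~5.
\end{proof}

\section{Discussion and conclusion}
\label{sec:conclusion}

Equation~\eqref{eq:account} shows that a seller facing two revealed high bidders wants a short war that leaves them no rent. Inequality~\eqref{eq:late} says that back-loading minimizes the expected number of stays from the middle price onward. Refunding the last stay makes the bidders compete away all surplus in that round. They then have nothing to wait for at the middle price, and they exit there as often as any policy can make them. The rent they earn at that price is absorbed by the unpaid stay in round~$1$. Inequality~\eqref{eq:early} says that ending the war still earlier would concede more rent than it saves in costs.

The conclusions concern two bidders, binary signals, this price grid, and anonymous refunds no larger than the cost. Like the original theorem, they do not rank asymmetric or pooling equilibria. The accounting in Step~3 applies to any continuation in which an object of known common value is sold for certain, but a longer clock would need a replacement for \eqref{eq:late} and \eqref{eq:early}.

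\end{document}
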